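# On singularly perturbed systems that are monotone with respect to a cone of rank $k$ across a fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a singularly perturbed system can be monotone with respect to a cone of rank $k$, for arbitrarily small $\varepsilon$, on a convex region containing a fold of its critical manifold. Suppose that the fold bounds an attracting sheet and that $k$ is at most the number of slow variables. If there are at least two slow variables, no matrix cone works, even one that depends on $\varepsilon$. If the slow-fast feedback at the fold is negative, no $k$-solid complemented cone works. For positive feedback, we consider a slow system of relative degree one that is coupled to a fast switch through a scalar channel. Under dominance-type conditions on the two kinds of sheets and on the switch, we construct an explicit piecewise quadratic cone for which the system is strongly monotone for all small $\varepsilon$. If the dominance rates are non-negative, every bounded solution in the region converges when $k=1$, and has the Poincaré-Bendixson property when $k=2$. For this class we also obtain a necessary and sufficient condition for monotonicity near a generic fold.

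## I. Introduction

Invariant cones are one of the few tools that determine the asymptotic behavior of nonlinear systems in any dimension. A closed set $\mathcal C\subset\mathbb R^n$ is a *cone of rank $k$* ($k$-cone) if it is invariant under multiplication by real scalars and the largest linear subspaces in it have dimension $k$ [2]. We call it *regular* if it is $k$-solid and complemented: some $k$-dimensional subspace lies in $\operatorname{int}(\mathcal C)\cup\{0\}$, and some $(n-k)$-dimensional subspace meets $\mathcal C$ only at $0$.

A flow $\Phi$ is *monotone* on $\Omega$ with respect to (w.r.t.) $\mathcal C$ if $a-b\in\mathcal C$ implies $\Phi_t(a)-\Phi_t(b)\in\mathcal C$ for $t\ge0$, as long as both solutions remain in $\Omega$. It is *strongly monotone* if this difference lies in $\operatorname{int}(\mathcal C)$ whenever $a\neq b$ and $t>0$.

The most tractable regular cones are the *matrix $k$-cones*
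$$\mathcal C_P:=\{v: v^{\mathsf T}Pv\le0\},$$
where $P$ is symmetric and non-singular with $k$ negative eigenvalues. R. A. Smith [3] used them to extend the Poincaré-Bendixson theorem to higher dimensions. Forni and Sepulchre [4] call a system $k$-dominant with rate $\lambda\geq 0$ if its Jacobians satisfy $PJ+J^{\mathsf T}P\preceq-2\lambda P-\sigma I$. Monotonicity w.r.t. $\mathcal C_P$ is weaker, as it allows state-dependent rates of either sign [5]. For general $k$-cones, see [6], [7].

Several papers transfer such properties from a reduced model to a singularly perturbed system. Wang and Sontag [8] obtained generic convergence, and Niu and Xie [9] a generic Poincaré-Bendixson property, both by geometric singular perturbation theory. Ofir, Lorenzetti and Margaliot [1] replaced that theory by a matrix cone, built in coordinates that decouple the linearized slow and fast dynamics. All three works assume a uniformly attracting critical manifold.

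Since a cone argument needs no slow manifold, one may hope to use it where the slow manifold breaks down. The basic case is a *fold*, at which an attracting sheet of the critical manifold meets a repelling one. Folds produce hysteresis, relaxation oscillations and canards, and already in dimension three they can produce chaos [10]. Systems with a suitable sign pattern [11], [12] are monotone for every $\varepsilon$, with or without folds. We know of no study of the following question for other systems.

*Can a cone of rank $k$ be carried across a fold?*

We give three answers. Here we state them for a fold bounding an attracting sheet, with $n_r$ slow variables and $1\le k\le n_r$.

1. A matrix cone cannot, if $n_r\ge2$ (Corollary 7). This follows from a converse theorem: for $k<n_r$ and bounded Jacobians, the contraction hypothesis on the fast subsystem in [1] is necessary up to an arbitrarily small error (Theorem 5).
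2. No regular cone can if a scalar $\kappa$, the slow-fast loop gain at the fold, is negative (Theorem 8).
3. For a class of systems with a scalar coupling, a piecewise quadratic cone can, under conditions that involve neither $\varepsilon$ nor a sign pattern of the slow Jacobian (Theorem 11). With non-negative rates, the asymptotic conclusions hold for every bounded solution in the region, not just generic ones (Theorem 12). Near a generic fold, this construction succeeds whenever any regular cone does (Corollary 13).

Section II collects preliminaries, Section III contains the main results, and Section IV concludes. All cones are constant in the original coordinates. We write $\operatorname{In}(P)$ for the numbers of negative, zero and positive eigenvalues of a symmetric matrix $P$, and $G^{(k)}$ for the $k$th multiplicative compound (exterior power) of $G$. An eigenvalue is *unstable* [*stable*] if its real part is positive [negative].

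## II. Preliminaries

Consider the system
$$\dot x=f(x,z),\qquad \varepsilon\dot z=g(x,z),\tag{1}$$
with $x\in\mathbb R^{n_r}$, $z\in\mathbb R^{n_f}$, $n:=n_r+n_f$, and $f,g\in C^2$. Let $\Omega\subset\mathbb R^n$ be closed and convex with non-empty interior. Write
$$M=\begin{bmatrix}A&B\\C&D\end{bmatrix}:=\frac{\partial(f,g)}{\partial(x,z)},\qquad J_\varepsilon(M):=\begin{bmatrix}A&B\\C/\varepsilon&D/\varepsilon\end{bmatrix},$$
and let $\mathcal M$ be the convex hull of $\{M(a):a\in\Omega\}$.

If $D$ is invertible then, as $\varepsilon\to0$, $n_r$ eigenvalues of $J_\varepsilon(M)$ converge to those of $A-BD^{-1}C$. The others, multiplied by $\varepsilon$, converge to those of $D$ [13, Ch. 2]. With $T_\varepsilon:=\operatorname{diag}(I_{n_r},\sqrt\varepsilon I_{n_f})$, we also have
$$\varepsilon\,T_\varepsilon J_\varepsilon(M)T_\varepsilon^{-1}=\begin{bmatrix}\varepsilon A&\sqrt\varepsilon B\\ \sqrt\varepsilon C&D\end{bmatrix}.\tag{2}$$

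### A. Consequences of Monotonicity

The next three lemmas are standard in substance.

**Lemma 1.** *If (1) is monotone on $\Omega$ w.r.t. a $k$-cone $\mathcal C$, then $e^{tJ_\varepsilon(M)}\mathcal C\subset\mathcal C$ for all $M\in\mathcal M$ and $t\ge0$.*

*Proof.* Let $a\in\operatorname{int}(\Omega)$. Difference quotients show that $\partial\Phi_t(a)\mathcal C\subset\mathcal C$ for small $t>0$. Since $(\partial\Phi_{t/j}(a))^j\to e^{tJ_\varepsilon(M(a))}$ as $j\to\infty$, the claim holds for $M(a)$. It extends to all $a\in\Omega$ by continuity, and to convex combinations by the Lie product formula. ∎

Call $J$ *$P$-dissipative* if $PJ+J^{\mathsf T}P\preceq0$.

**Lemma 2.** *Let $\operatorname{In}(P)=(k,0,n-k)$.*

*(a) A $P$-dissipative matrix has at most $k$ unstable and at most $n-k$ stable eigenvalues.*

*(b) If $0<k<n$ and $e^{tJ}\mathcal C_P\subset\mathcal C_P$ for all $t\ge0$, then $J+\lambda I$ is $P$-dissipative for some $\lambda\in\mathbb R$, called a rate for $J$.*

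*Proof.* (a) For $s>0$, the matrix $J-sP^{-1}$ satisfies the strict inequality. By the inertia theorem [14] it has exactly $k$ unstable and $n-k$ stable eigenvalues. Let $s\to0$.

(b) We have $v^{\mathsf T}PJv\le0$ whenever $v^{\mathsf T}Pv=0$. As $P$ is indefinite, the claim is the S-lemma with an equality constraint [15]. ∎

**Lemma 3.** *Let $\mathcal C$ be a regular $k$-cone. Let $\mathcal S$ be the set of finite products of matrices $e^{tJ}$, $t\ge0$, where $J$ ranges over matrices whose flows leave $\mathcal C$ invariant. Then for every $G\in\mathcal S$, the spectral radius of $G^{(k)}$ is an eigenvalue of $G^{(k)}$.*

*Proof.* Choose $X_0\in\mathbb R^{n\times k}$ of rank $k$ with range in $\operatorname{int}(\mathcal C)\cup\{0\}$, and $Y_0\in\mathbb R^{k\times n}$ with $\ker Y_0\cap\mathcal C=\{0\}$, such that $\det(Y_0X_0)>0$. These properties persist for $X,Y$ in small open balls $\mathcal X,\mathcal Y$ around $X_0,Y_0$. Thus $\det(YGX)\ne0$ on $\mathcal Y\times\mathcal S\times\mathcal X$. This set is connected, so $Y^{(k)}G^{(k)}X^{(k)}=\det(YGX)>0$ on it.

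The closed convex cone
$$\{w:\ Y^{(k)}G^{(k)}w\ge0\ \text{ for all }Y\in\mathcal Y,\ G\in\mathcal S\}$$
is invariant under every $G^{(k)}$ and contains every $X^{(k)}$. The maximal minors of a matrix are linearly independent polynomials in its entries. Hence the vectors $X^{(k)}$ span, and so do the vectors $Y^{(k)}$. The cone is therefore solid and pointed, and the Perron-Frobenius theorem for cones [16] gives the claim. ∎

### B. Folds

**Definition 4.** Let $a_*\in\operatorname{int}(\Omega)$ satisfy $g(a_*)=0$. Suppose that $D(a_*)$ has a simple eigenvalue $0$, $q$ unstable eigenvalues and $n_f-q-1$ stable ones. Let $r,\ell$ be right and left null vectors with $\ell^{\mathsf T}r=1$. We call $a_*$ a *fold of index $q$* if $\ell^{\mathsf T}g_{zz}(a_*)[r,r]\ne0$. Its *gain* is
$$\kappa:=\ell^{\mathsf T}C(a_*)B(a_*)r.$$

At the point $a_s:=a_*+s(0,r)$, both $\ell^{\mathsf T}D(a_s)r$ and the small eigenvalue of $D(a_s)$ equal $s\,\ell^{\mathsf T}g_{zz}(a_*)[r,r]+o(s)$. Thus both change sign at $s=0$. A fold bounding an attracting sheet has index $0$.

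## III. Main results

### A. Matrix Cones Do Not Cross Folds

Our first result shows that a matrix cone that separates the slow eigenvalues at one point constrains the fast subsystem everywhere.

**Theorem 5.** *Suppose that for some $a_0\in\Omega$ the matrix $D(a_0)$ has $q$ unstable and $n_f-q$ stable eigenvalues, and let $q<k<q+n_r$. Suppose that along a sequence $\varepsilon_j\to0$, system (1) is monotone on $\Omega$ w.r.t. matrix $k$-cones $\mathcal C_{P_j}$. Then for every $a\in\Omega$, the matrix $D(a)$ has at most $q$ unstable and at most $n_f-q$ stable eigenvalues.*

*If, in addition, $q=0$ and $D$ is bounded on $\Omega$, then for every $\delta>0$ there is $P_f\succ0$ such that $P_fD(a)+D^{\mathsf T}(a)P_f\preceq\delta P_f$ for all $a\in\Omega$.*

Nothing is assumed about the rates or about the conditioning of $P_j$, so the cones may degenerate as $j\to\infty$. We handle this by keeping one quadratic form for each scale of eigenvalues, as in the classical construction of complete quadrics.

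**Lemma 6.** *Let $P_j\in\mathbb R^{n\times n}$ be symmetric and non-singular. After passing to a subsequence, there are an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_d$ and non-singular symmetric operators $R_i$ on $E_i$ with the following property. Whenever $N_j$ is $P_j$-dissipative and $N_j\to N$, the matrix $N$ is block upper triangular and its $i$th diagonal block is $R_i$-dissipative.*

*Proof.* Diagonalize $P_j$ by orthogonal matrices $U_j$. Pass to a subsequence along which $U_j$ converges and all ratios of moduli of eigenvalues converge in $[0,\infty]$. Grouping comparable eigenvalues, and refining the subsequence, gives
$$U_j^{\mathsf T}P_jU_j=\operatorname{diag}(t_{1j}R_{1j},\dots,t_{dj}R_{dj}),$$
where $t_{ij}>0$, $t_{ij}/t_{i+1,j}\to0$, and $R_{ij}$ tends to a non-singular $R_i$. The limit of $U_j$ defines the spaces $E_i$.

Let $N_{il,j}$ be the blocks of $U_j^{\mathsf T}N_jU_j$. The matrix with blocks
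$$Z_{il}:=t_{ij}R_{ij}N_{il,j}+t_{lj}N_{li,j}^{\mathsf T}R_{lj}$$
is negative semi-definite. Dividing $Z_{ii}$ by $t_{ij}$ proves the claim on the diagonal blocks. Semi-definiteness also gives $\|Z_{il}\|^2\le\|Z_{ii}\|\,\|Z_{ll}\|=O(t_{ij}t_{lj})$. For $i<l$, dividing $Z_{il}$ by $t_{lj}$ therefore yields $N_{li}^{\mathsf T}R_l=0$ in the limit, so $N_{li}=0$. ∎

*Proof of Theorem 5.* By Lemmas 1 and 2, for each $M\in\mathcal M$ we can choose a rate $\lambda_j(M)$ for $J_{\varepsilon_j}(M)$ w.r.t. $P_j$.

*Step 1: the rates are bounded.* Suppose first that the block $D$ of $M$ has $q$ unstable and $n_f-q$ stable eigenvalues, and let $\lambda_j$ be any rates for $J_{\varepsilon_j}(M)$. If $\lambda_j\to+\infty$ along a subsequence, then $J_{\varepsilon_j}(M)+\lambda_jI$ eventually has at least $q+n_r>k$ unstable eigenvalues. If $\lambda_j\to-\infty$, it eventually has at least $n-q>n-k$ stable ones. Both contradict Lemma 2(a), so $\lambda_j$ is bounded.

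Now take any $M\in\mathcal M$. The previous case applies to $M(a_0)$, and to $M_s:=(1-s)M(a_0)+sM$ for some fixed small $s>0$. The number $(1-s)\lambda_j(M(a_0))+s\lambda_j(M)$ is a rate for $J_{\varepsilon_j}(M_s)$. Hence $\lambda_j(M)$ is bounded in $j$.

*Step 2: passing to the limit.* Put $\tilde P_j:=T_{\varepsilon_j}^{-1}P_jT_{\varepsilon_j}^{-1}$. The matrices
$$\varepsilon_jT_{\varepsilon_j}\big(J_{\varepsilon_j}(M)+\lambda_j(M)I\big)T_{\varepsilon_j}^{-1}$$
are $\tilde P_j$-dissipative. By (2) and Step 1 they converge to $\operatorname{diag}(0,D)$. Apply Lemma 6 to $\tilde P_j$. The resulting $E_i$ and $R_i$ do not depend on $M$.

Since $D(a_0)$ is invertible, the orthogonal projection onto the $z$-space is a polynomial in $\operatorname{diag}(0,D(a_0))$. It is therefore block triangular, and being symmetric, it is block diagonal. Thus $E_i=E_i^x\oplus E_i^z$, with summands in the $x$-space and in the $z$-space. Every $D(a)$ is block upper triangular w.r.t. the spaces $E_i^z$. Denote its diagonal blocks by $D_i(a)$.

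*Step 3: counting eigenvalues.* Dissipativity of the $i$th block reads
$$\begin{bmatrix}0&R_i^{xz}D_i(a)\\ *&R_i^{zz}D_i(a)+D_i^{\mathsf T}(a)R_i^{zz}\end{bmatrix}\preceq0 .$$
This forces $R_i^{xz}D_i(a_0)=0$. Hence $R_i^{xz}=0$ and $R_i^{zz}$ is non-singular. Let $q'$ be the total number of negative eigenvalues of the matrices $R_i^{zz}$. By Lemma 2(a), every $D(a)$ has at most $q'$ unstable and at most $n_f-q'$ stable eigenvalues. Taking $a=a_0$ gives $q'=q$.

If $q=0$, then $P_f:=\operatorname{diag}(tR_1^{zz},\dots,t^dR_d^{zz})\succ0$ for $t>0$. The diagonal blocks of $P_f^{-1/2}(P_fD+D^{\mathsf T}P_f)P_f^{-1/2}$ are negative semi-definite. When $D$ is bounded, the other blocks are $O(t^{-1/2})$ uniformly on $\Omega$. Taking $t$ large proves the last claim. ∎

**Corollary 7.** *Suppose that $n_r\ge2$, that $\Omega$ contains a fold of index $q$, and that $q<k\le q+n_r$. Then for all sufficiently small $\varepsilon>0$, system (1) is not monotone on $\Omega$ w.r.t. any matrix $k$-cone.*

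*Proof.* Near the fold there are points $a,b$ at which $D$ is hyperbolic, with $q$ and $q+1$ unstable eigenvalues respectively. Suppose that matrix cones exist along a sequence $\varepsilon_j\to0$. If $k<q+n_r$, then $D(b)$ contradicts Theorem 5 with $a_0=a$. If $k=q+n_r$, then $q+1<k<q+1+n_r$, and $D(a)$ contradicts Theorem 5 with $a_0=b$. ∎

The condition $n_r\ge2$ is needed. The cooperative system $\dot x=z-x$, $\varepsilon\dot z=x+z-z^3$ has two folds and is monotone w.r.t. the matrix $1$-cone $\{xz\ge0\}$.

### B. No Regular Cone Crosses a Fold with Negative Gain

**Theorem 8.** *Suppose that $\Omega$ contains a fold of index $q$ with $\kappa<0$, and let $q<k\le q+n_r$. Then for all sufficiently small $\varepsilon>0$, system (1) is not monotone on $\Omega$ w.r.t. any regular $k$-cone.*

By Lemma 1, a constant cone must withstand arbitrary switching between Jacobians. It is known that switching on the time scale $\varepsilon$ affects the stability of singularly perturbed systems [17]. At a fold, we switch on the time scale $\sqrt\varepsilon$.

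*Proof.* Suppose that regular cones exist along a sequence $\varepsilon\to0$. Put $h:=\sqrt\varepsilon$ and $p:=k-q\in\{1,\dots,n_r\}$. Evaluate $M,B,C,D$ at the fold.

*Step 1: the limiting generators.* Fix $\delta\in\mathbb R$. By the observation after Definition 4, some non-negative multiple $M'$ of some $M(a_s)-M$ has a lower right block $D'$ with $\ell^{\mathsf T}D'r=\delta$. For small $h$ we have $M+hM'\in\mathcal M$, and (2) gives
$$L(h):=\varepsilon T_\varepsilon J_\varepsilon(M+hM')T_\varepsilon^{-1}=\begin{bmatrix}0&0\\0&D\end{bmatrix}+h\begin{bmatrix}0&B\\C&D'\end{bmatrix}+O(h^2).$$
Let $E^u\oplus E^c\oplus E^s$ be the splitting into unstable, center and stable subspaces of $L(0)$. Here $\dim E^u=q$, and $L(0)$ vanishes on $E^c=\mathbb R^{n_r}\times\mathbb Rr$.

By analytic perturbation theory [18, Ch. II], a similarity of the form $I+O(h)$ makes $L(h)$ block diagonal w.r.t. this splitting. The blocks are $L^u(h)$, $hG_\delta+O(h^2)$ and $L^s(h)$, where
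$$G_\delta=\begin{bmatrix}0&Br\\ \ell^{\mathsf T}C&\delta\end{bmatrix}$$
is the center block of $L'(0)$.

For $\tau>0$ we have $T_\varepsilon e^{h\tau J_\varepsilon(M+hM')}T_\varepsilon^{-1}=e^{\tau L(h)/h}$. Divide the $k$th compound of this matrix by the positive number $\det e^{\tau L^u(h)/h}$, and let $h\to0$. On $\Lambda^qE^u\otimes\Lambda^pE^c$ the limit is $(e^{\tau G_\delta})^{(p)}$. On every other summand $\Lambda^iE^u\otimes\Lambda^jE^c\otimes\Lambda^lE^s$ of $\Lambda^k\mathbb R^n$ the limit is zero, because $i<q$ or $l>0$.

The property that the spectral radius is an eigenvalue survives similarities, positive scalings and limits. By Lemmas 1 and 3, it therefore holds for $\Gamma^{(p)}$ whenever $\Gamma$ lies in the closure of the semigroup generated by the matrices $e^{\tau G_\delta}$, $\tau>0$, $\delta\in\mathbb R$.

*Step 2: a forbidden product.* Let $\omega:=\sqrt{-\kappa}$. Every $G_\delta$ vanishes on $\ker(\ell^{\mathsf T}C)\times\{0\}$, which has dimension $n_r-1$. On the complementary plane with basis $(Br/\omega,0)$, $(0,1)$, it acts as
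$$\begin{bmatrix}0&\omega\\-\omega&\delta\end{bmatrix}.$$
Taking $\delta=0$ gives all rotations of this plane. Taking $\delta=(\log s)/\tau$ and $\tau\to0$ gives $\operatorname{diag}(1,s)$ for any $s>0$. Products of these include $\operatorname{diag}(-2,-1/2)$.

Hence we may take $\Gamma=\operatorname{diag}(-2,-1/2,I_{n_r-1})$. The eigenvalues of $\Gamma^{(p)}$ lie in $\{-2,-1/2,1\}$, and $-2$ occurs since $1\le p\le n_r$. So the spectral radius is not an eigenvalue, a contradiction. ∎

### C. A Piecewise Quadratic Cone That Crosses Folds

We now write $x=(y,\eta)\in\mathbb R\times\mathbb R^{n_r-1}$ and consider
$$\dot y=f_1(y,\eta,w),\qquad \dot\eta=f_2(y,\eta),\qquad \varepsilon\dot z=g(y,z),\qquad w=Hz,\tag{3}$$
with a constant row vector $H$. This is a slow system of relative degree one, in normal form, in feedback with a fast system that may be multistable. Put $\beta:=\partial f_1/\partial w$ and $c:=\partial g/\partial y$, so that $B=\beta e_1H$ and $C=ce_1^{\mathsf T}$. Let $\xi:=(y,z)$.

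**Assumption 9.** On $\Omega$, the tuple $(A,\beta,c,D)$ takes values in a compact convex set $\mathcal K$ on which $\beta>0$. There are numbers $m_-<m_+$, rates $\lambda_\pm\in\mathbb R$, constants $\alpha_\pm,\sigma,\nu>0$, and symmetric matrices $S,Q$ with
$$\operatorname{In}(S)=(k-1,0,n_r-k),\qquad \operatorname{In}(Q)=(2,0,n_f-1),$$
such that the following hold throughout $\mathcal K$.

(i) With $P_\pm:=\operatorname{diag}(\mp\alpha_\pm,S)$ and $A_\pm:=A+m_\pm\beta e_1e_1^{\mathsf T}$,
$$P_\pm A_\pm+A_\pm^{\mathsf T}P_\pm\preceq-2\lambda_\pm P_\pm-\sigma I .$$

(ii) With $F:=\begin{bmatrix}0&0\\c&D\end{bmatrix}$, we have $QF+F^{\mathsf T}Q\prec-2\nu Q$.

(iii) We have $yH(cy+Dz)>0$ for every non-zero $\xi$ with $\xi^{\mathsf T}Q\xi\le0$ in the wedge
$$\Sigma:=\{\xi:\ Hz=my\text{ for some }m\in[m_-,m_+]\}.$$

**Remark 10.** Suppose that $z=w$ is scalar. Then (ii) holds with $Q=-I_2$ and $\nu$ large, and (iii) becomes $c+Dm_\pm>0$. This says that $c>0$ where $D=0$, and that the slope $m=-c/D$ of the critical manifold exceeds $m_+$ where $D<0$ and is below $m_-$ where $D>0$.

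The Jacobian of the reduced model is $A+m\beta e_1e_1^{\mathsf T}$. The inequality for $P_+$ in (i) persists for all $m\ge m_+$, and the one for $P_-$ for all $m\le m_-$. So (i) requires *$k$-dominance on the attracting sheets and $(k-1)$-dominance on the repelling sheets*, with a common block $S$ and rates of any sign.

Let $\theta:\mathbb R\to\mathbb R$ be the continuous function that equals $\alpha_-$ on $(-\infty,m_-]$, equals $-\alpha_+$ on $[m_+,\infty)$, and is affine in between. Define
$$W:=\max\{\xi^{\mathsf T}Q\xi,0\},\qquad V(x,z):=\eta^{\mathsf T}S\eta+y^2\theta(w/y)+\rho W,$$
where the middle term is $0$ for $y=0$. The weight $\rho$ is chosen as follows. By (iii), homogeneity and compactness, there are $\gamma,\rho_0>0$ such that
$$yH(cy+Dz)+\rho_0W\ge\gamma|\xi|^2\quad\text{for all }\xi\in\Sigma,\tag{4}$$
throughout $\mathcal K$. Set $\mu:=(\alpha_++\alpha_-)/(m_+-m_-)$ and $\rho:=\mu\rho_0/\nu$. Note that $V$ does not depend on $\varepsilon$.

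**Theorem 11.** *Suppose that (3) satisfies Assumption 9. Then $\mathcal C_V:=\{V\le0\}$ is a regular $k$-cone, and there is $\varepsilon^*>0$ such that (3) is strongly monotone on $\Omega$ w.r.t. $\mathcal C_V$ for all $\varepsilon\in(0,\varepsilon^*)$.*

The idea is that the fast dynamics drives the ratio $w/y$ through $[m_-,m_+]$ quickly and in one direction. This pays for changing the quadratic form from $P_-$ to $P_+$.

*Proof. Step 1: the cone.* The term $y^2\theta(w/y)$ is the median of the three quadratic forms $\alpha_-y^2$, $-\alpha_+y^2$ and $-\alpha_+y^2-\mu y(w-m_+y)$. So $V$ is even, homogeneous of degree two, and locally Lipschitz. By (4),
$$y=w=W=0\ \Longrightarrow\ \xi=0.\tag{5}$$

Take a plane on which $Q$ is negative-definite. By (5), the map $\xi\mapsto(y,w)$ is a bijection from this plane to $\mathbb R^2$. So the plane contains a line on which $w=m_+y$ and $y\not\equiv0$. Adding the negative eigenspace of $S$ gives a $k$-dimensional subspace on which $V=\eta^{\mathsf T}S\eta-\alpha_+y^2$ is negative-definite.

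Let $E_{\rm pos}$ be the subspace on which $w=m_-y$ and $\eta$ lies in the positive eigenspace of $S$. It has dimension $n-k$. On it $V=\eta^{\mathsf T}S\eta+\alpha_-y^2+\rho W$, which is positive away from $0$ by (5). Every subspace of dimension $k+1$ meets $E_{\rm pos}$ non-trivially. Hence $\mathcal C_V$ is a regular $k$-cone.

*Step 2: a dissipation inequality.* Let $(x,z)$ now denote the difference of two solutions in $\Omega$. Averaging the Jacobian over the segment between them gives
$$\dot x=Ax+\beta e_1w,\qquad\varepsilon\dot z=cy+Dz,$$
with time-varying coefficients in $\mathcal K$. We claim that for all small $\varepsilon$ and almost all $t$,
$$\dot V\le-2\lambda(t)V-\tfrac\sigma2\big(|x|^2+W\big),\tag{6}$$
where $\lambda(t)\in\{\lambda_+,\lambda_-\}$ is measurable. Below, $K$ denotes constants independent of $\varepsilon$ and of the solutions. We use the fact that two absolutely continuous functions that agree on a set have equal derivatives almost everywhere on it.

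We have $\dot\xi=\varepsilon^{-1}F\xi+\dot ye_1$. By (ii) and compactness, for some $\gamma'>0$,
$$\tfrac{d}{dt}\,\xi^{\mathsf T}Q\xi\le-\tfrac{2\nu}\varepsilon\xi^{\mathsf T}Q\xi-\tfrac{\gamma'}\varepsilon|\xi|^2+K|\xi|(|x|+|\xi|).$$
Completing the square gives, for small $\varepsilon$,
$$\dot W\le-\tfrac{2\nu}{\varepsilon}W+K\varepsilon|x|^2.\tag{7}$$

Next, put $U:=V-\rho W$. Since $\dot x=A_\pm x+\beta(w-m_\pm y)e_1$, condition (i) gives
$$\tfrac d{dt}\,x^{\mathsf T}P_\pm x\le-2\lambda_\pm x^{\mathsf T}P_\pm x-\sigma|x|^2\mp2\alpha_\pm\beta\,y(w-m_\pm y).\tag{8}$$
There are three cases.

- If $y(w-m_+y)\ge0$, then $U=x^{\mathsf T}P_+x$, and (8) gives $\dot U\le-2\lambda_+U-\sigma|x|^2$.
- If $y(w-m_-y)\le0$, then $U=x^{\mathsf T}P_-x$, and (8) gives $\dot U\le-2\lambda_-U-\sigma|x|^2$.
- Otherwise $\xi\in\Sigma$ and $U=x^{\mathsf T}P_+x-\mu y(w-m_+y)$.

In the third case $|w|\le K|y|$ and $|\dot y|\le K|x|$. Using (8) and then (4),
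$$\begin{aligned}\dot U+2\lambda_+U&\le-\sigma|x|^2+K|y||x|-\tfrac\mu\varepsilon\,yH(cy+Dz)\\&\le-\sigma|x|^2+K|y||x|-\tfrac{\mu\gamma}\varepsilon y^2+\tfrac{\mu\rho_0}\varepsilon W.\end{aligned}$$
Thus in all cases
$$\dot U+2\lambda(t)U\le-(\sigma-K\varepsilon)|x|^2+\tfrac{\rho\nu}\varepsilon W .$$
Adding $\rho$ times (7) yields
$$\dot V+2\lambda(t)V\le-(\sigma-K\varepsilon)|x|^2-\rho\big(\tfrac\nu\varepsilon-2\lambda(t)\big)W,$$
which implies (6) for small $\varepsilon$.

*Step 3: strong monotonicity.* By (6), the function $V(t)\exp(2\int_0^t\lambda)$ is non-increasing. So $V(0)\le0$ implies $V(t)\le0$ for $t\geq0$. If also $V(t_1)=0$ for some $t_1>0$, then $V\equiv0$ on $[0,t_1]$. On this interval (6) gives $x\equiv0$ and $W\equiv0$, and then $\beta>0$ gives $w\equiv0$. By (5) the two solutions coincide. ∎

Although $V$ is not quadratic, inequality (6) is as useful as Smith's condition.

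**Theorem 12.** *Suppose that Assumption 9 holds with $\lambda_\pm\ge0$, and let $\varepsilon\in(0,\varepsilon^*)$. Let $X(t)$, $t\ge0$, be a bounded solution of (3) that remains in $\Omega$. Then the flow on its limit set $\omega(X)$ is topologically conjugate to the flow of a Lipschitz vector field on a compact invariant subset of $\mathbb R^k$. Furthermore:*

*(a) if $k=1$, then $X(t)$ converges to an equilibrium;*

*(b) if $k=2$ and $\omega(X)$ contains no equilibrium, then $\omega(X)$ is a closed orbit.*

Given (6), the proof follows the projection and separation arguments of R. A. Smith [3] and Hirsch (see [19, Ch. 3]).

*Proof.* We first show that
$$V(a-b)<0\quad\text{for all distinct }a,b\in\omega(X).\tag{9}$$
Otherwise, strong monotonicity gives $V(\Phi_t(a)-\Phi_t(b))>0$ for all $t<0$. Since $V\le K(|x|^2+W)$ and $\lambda_\pm\ge0$, (6) implies $\dot V\le-\sigma V/(2K)$ for $t<0$. Then $V\to\infty$ as $t\to-\infty$, which is impossible on the compact invariant set $\omega(X)$.

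Let $\pi:\mathbb R^n\to\mathbb R^k$ be linear with kernel $E_{\rm pos}$. The closed cone $\mathcal C_V$ meets this kernel only at $0$, so $|v|\le K|\pi v|$ on $\mathcal C_V$. By (9), $\pi$ is bi-Lipschitz on $\omega(X)$. The projected vector field is Lipschitz and extends to a Lipschitz vector field on $\mathbb R^k$. This proves the first claim.

The set $\Lambda:=\pi\omega(X)$ is compact and connected, and the flow restricted to it is chain recurrent, because this holds for every compact limit set [20]. If $k=1$, then $\Lambda$ is therefore a point or an interval of equilibria.

In case (b), all orbits in $\Lambda$ are closed. Indeed, any other orbit would cross a transversal at two distinct consecutive points. The resulting Jordan curve bounds a trapping region, and its points cannot be chain recurrent. If $\Lambda$ contains more than one closed orbit then, by connectedness, three of them cross a common transversal. The middle one separates the other two.

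So if (a) or (b) fails, there are an equilibrium or closed orbit $\Gamma\subset\omega(X)$ and points $a,b\in\omega(X)$ such that $\pi\Gamma$ separates $\pi a$ from $\pi b$. By (9) and compactness, there is $t_0$, with $X(t_0)$ near $a$, such that $V(X(t_0)-v)<0$ for all $v\in\Gamma$. Since $\Phi_t\Gamma=\Gamma$, strong monotonicity gives the same inequality for all $t\ge t_0$. Hence $\pi X(t)\notin\pi\Gamma$ for $t\ge t_0$. But $\pi X(t)$ accumulates at both $\pi a$ and $\pi b$, a contradiction. ∎

Near a generic fold of (3), the obstructions and the construction match exactly.

**Corollary 13.** *Let $a_*$ be a fold of index $0$ of (3) with $\kappa\ne0$, and let $1\le k\le n_r$. Suppose that the eigenvalues $\zeta_1,\dots,\zeta_{n_r-1}$ of $Z:=\frac{\partial f_2}{\partial\eta}(a_*)$ are simple, and that only conjugate ones share a real part. List them by decreasing real part. The following are equivalent.*

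*(a) On some ball centered at $a_*$, and along some sequence $\varepsilon_j\to0$, system (3) is monotone w.r.t. regular $k$-cones $\mathcal C_j$.*

*(b) On some ball centered at $a_*$, system (3) is strongly monotone w.r.t. a single regular $k$-cone for all small $\varepsilon$.*

*(c) $\kappa>0$, and either $k\in\{1,n_r\}$ or $\operatorname{Re}\zeta_{k-1}>\operatorname{Re}\zeta_k$.*

*Proof.* Clearly (b) implies (a). We evaluate all matrices at $a_*$, where $\kappa=\beta(Hr)(\ell^{\mathsf T}c)$.

*(a) implies (c).* Theorem 8 gives $\kappa>0$. The matrix $G_0$ in its proof has the eigenvalues $\pm\sqrt\kappa$. The block diagonalization there, with $M'=0$, shows that one eigenvalue of $J_\varepsilon$ tends to $+\infty$ and that $n_f$ eigenvalues have real parts tending to $-\infty$. The remaining $n_r-1$ converge to the $\zeta_i$, because
$$\det\begin{bmatrix}A-sI&B\\C&D-\varepsilon sI\end{bmatrix}\to-\beta\,H\operatorname{adj}(D)c\,\det(Z-sI),$$
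and $\operatorname{adj}(D)$ is a non-zero multiple of $r\ell^{\mathsf T}$.

If (c) fails, then for small $\varepsilon$ the $k$th and $(k+1)$th eigenvalues of $J_\varepsilon$ form a non-real pair whose real part is shared by no other eigenvalue. For small $t>0$, the eigenvalues of largest modulus of $(e^{tJ_\varepsilon})^{(k)}$ are then non-real. This contradicts Lemmas 1 and 3.

*(c) implies (b).* Changing the sign of $w$ if needed, assume $\beta>0$. It suffices to verify (i)–(iii) strictly at $a_*$, since they then hold on a small ball $\mathcal K$ and Theorem 11 applies.

Choose $\lambda$ so that $Z+\lambda I$ is hyperbolic with $k-1$ unstable eigenvalues. Choose $S$, with the required inertia, so that $SZ+Z^{\mathsf T}S\prec-2\lambda S$. Set $\alpha_\pm=1$, $\lambda_\pm=\lambda$ and $m_\pm=\pm m$. The parameter $m$ enters (i) only through the term $-2m\beta e_1e_1^{\mathsf T}$. By a Schur complement argument, (i) holds strictly for large $m$ and small $\sigma$.

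The matrix $F$ has a double eigenvalue $0$, with generalized eigenspace $\Pi$, and its other eigenvalues are stable. For $\xi\in\Pi$ we have $F^2\xi=0$. Thus $cy+Dz=(\ell^{\mathsf T}c)\,y\,r$, and
$$yH(cy+Dz)=\kappa y^2/\beta .$$
If $\xi\in\Pi\cap\Sigma$ and $y=0$, then $Dz=0$ and $Hz=0$, so $z=0$ because $Hr\neq0$. Hence the inequality in (iii) holds on $(\Pi\cap\Sigma)\setminus\{0\}$. By compactness it holds at all non-zero points of $\Sigma$ in a conical neighborhood of $\Pi$.

For small $\nu>0$, the matrix $-(F+\nu I)$ is Hurwitz on $\Pi$, and $F+\nu I$ is Hurwitz on the complementary invariant subspace. Let $Q_1,Q_2\succ0$ be corresponding Lyapunov forms. Then $Q:=(-Q_1)\oplus tQ_2$ satisfies (ii) for every $t>0$. For large $t$, the set $\{\xi^{\mathsf T}Q\xi\le0\}$ lies in the conical neighborhood, which gives (iii). ∎

We end with a global application in arbitrary dimension.

**Example 14.** Let $n_r\ge3$ and consider
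$$\dot x=\operatorname{diag}\left(\begin{bmatrix}-8&-3\\3&1\end{bmatrix},\,-12I\right)x+\varphi(x)+e_1z,\qquad \varepsilon\dot z=x_1-z+\tfrac32\tanh z,$$
where $\varphi$ is any bounded $C^2$ map with $\|\partial\varphi/\partial x\|\le1$. The slow Jacobian may be dense, with entries that change sign. There are folds of index $0$ at $\cosh^2z=3/2$. By Corollary 7, for small $\varepsilon$ the system is not monotone on $\mathbb R^n$ w.r.t. any matrix cone of rank $1,\dots,n_r$.

Here $\beta=c=1$ and $D\in[-1,1/2]$. By Remark 10, (ii) and (iii) hold with $m_\pm=\pm1/2$. Take $S=\operatorname{diag}(-1,I)$, $\alpha_\pm=1$, $\lambda_+=10$ and $\lambda_-=4$. For $\varphi=0$, the symmetric parts of $P_\pm(A_\pm+\lambda_\pm I)$ are
$$\operatorname{diag}(-2.5,\,-11,\,-2I)\quad\text{and}\quad\operatorname{diag}\left(\begin{bmatrix}-4.5&-3\\-3&-5\end{bmatrix},\,-8I\right).$$
Both are $\preceq-1.5I$, so (i) holds with $\sigma=1$ for every admissible $\varphi$. For small $\varepsilon$ the system is therefore strongly monotone w.r.t. the $2$-cone
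$$x_3^2+\dots+x_{n_r}^2\le x_2^2+x_1^2\operatorname{sat}(2z/x_1),$$
where $\operatorname{sat}$ is saturation at $\pm1$.

Deleting the bounded terms $\varphi$ and $\tanh$ leaves a linear system that is Hurwitz for small $\varepsilon$, so all solutions are bounded. By Theorem 12, every limit set that contains no equilibrium is a closed orbit. This includes solutions that jump at the folds or follow the repelling sheet.

## IV. Conclusion

Matrix cones avoid invariant manifold theory, but they remain tied to normal hyperbolicity. With $n_r\ge2$ slow variables, no matrix cone of rank at most $n_r$ survives a fold of an attracting sheet as $\varepsilon\to0$. Regular cones of these ranks are excluded by a negative gain at the fold. For the class (3), joining a $k$-dominance form for the attracting sheets to a $(k-1)$-dominance form for the repelling sheets gives an explicit cone that does cross the fold.

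Our characterization is exact only locally, at generic folds of index $0$ of (3). Globally, we have shown only that Assumption 9 is sufficient. It would be interesting to find an exact global criterion, and to treat couplings through several channels.

## References

[1] R. Ofir, P. Lorenzetti and M. Margaliot, "On singularly perturbed systems that are monotone with respect to a matrix cone of rank $k$," arXiv:2303.11970, 2023.

[2] G. Fusco and W. Oliva, "A Perron theorem for the existence of invariant subspaces," *Ann. Mat. Pura Appl.*, vol. 160, pp. 63–76, 1991.

[3] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. R. Soc. Edinb. A*, vol. 85, pp. 153–172, 1980.

[4] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automat. Control*, vol. 64, pp. 2340–2351, 2019.

[5] R. Ortega and L. A. Sanchez, "Abstract competitive systems and orbital stability in $\mathbb R^3$," *Proc. Amer. Math. Soc.*, vol. 128, pp. 2911–2919, 2000.

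[6] L. A. Sanchez, "Cones of rank 2 and the Poincaré-Bendixson property for a new class of monotone systems," *J. Diff. Eqns.*, vol. 246, pp. 1978–1990, 2009.

[7] L. Feng, Y. Wang and J. Wu, "Generic behavior of flows strongly monotone with respect to high-rank cones," *J. Diff. Eqns.*, vol. 275, pp. 858–881, 2021.

[8] L. Wang and E. D. Sontag, "Singularly perturbed monotone systems and an application to double phosphorylation cycles," *J. Nonlinear Sci.*, vol. 18, pp. 527–550, 2008.

[9] L. Niu and X. Xie, "Generic Poincaré-Bendixson theorem for singularly perturbed monotone systems with respect to cones of rank-2," arXiv:2110.11783, 2021.

[10] J. Guckenheimer, M. Wechselberger and L.-S. Young, "Chaotic attractors of relaxation oscillators," *Nonlinearity*, vol. 19, pp. 701–720, 2006.

[11] J. Mallet-Paret and H. L. Smith, "The Poincaré-Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Diff. Eqns.*, vol. 2, pp. 367–421, 1990.

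[12] E. Weiss and M. Margaliot, "A generalization of linear positive systems with applications to nonlinear systems: Invariant sets and the Poincaré-Bendixson property," *Automatica*, vol. 123, 109358, 2021.

[13] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.

[14] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.

[15] J. J. Moré, "Generalizations of the trust region problem," *Optim. Methods Softw.*, vol. 2, pp. 189–209, 1993.

[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] Y. Chitour, I. Haidar, P. Mason and M. Sigalotti, "Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems," arXiv:2205.07699, 2022.

[18] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1976.

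[19] H. L. Smith, *Monotone Dynamical Systems*. Amer. Math. Soc., 1995.

[20] C. Conley, *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., 1978.
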